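\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\est}{s^{\mathrm{est}}}

\begin{document}
\title{The optimal error probability rate in quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the probability of a small estimation error can decay in quantum state tomography when arbitrary adaptive and collective measurements are allowed. Sugiyama, Turner and Murao found this rate for a fixed single-copy measurement, a full rank state and a smooth loss function. We remove all three restrictions, and assume neither unitary covariance nor a large deviation principle. The inverse of the optimal locally uniform rate is the squared norm of an explicit linear map on a Hardy space, and no strategy exceeds this rate on a set of states of positive measure. For smooth losses the formula reduces to the largest eigenvalue of the weighted inverse right logarithmic derivative Fisher matrix. For the trace distance in even dimension it reduces to the sum of the larger half of the eigenvalues of the state. If the measurement may be tuned to the error threshold, the exact rate is given by the weak-type norm of the same map, and a one qubit example shows that tuning can strictly help. We also extend the theorem for a fixed measurement to the boundary of the state space.
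\end{abstract}

\section{Introduction}

A tomographic experiment is often used to certify that a prepared state lies within a tolerance $\epsilon$ of a reported one. The relevant figure of merit is then the error probability, the chance that the report is wrong by more than $\epsilon$. With $N$ copies and small $\epsilon$ it behaves like $\exp(-RN\epsilon^2)$, and experiments can be ranked by the rate $R$.

In classical statistics this criterion is due to Bahadur \cite{Bahadur,BGZ}. Sugiyama, Turner and Murao \cite{STM} computed the best rate when one measurement, called the tester, is repeated on every copy, and showed that maximum likelihood attains it. Their theorem requires a full rank state and a smooth loss function. They observed that the tester-independent bound given by the quantum Fisher matrix is not attainable in general, and they left open both the optimal measurement and the behavior at the boundary of the state space.

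For collective measurements, sharp answers are known in special settings. Hayashi treated pure states \cite{Hayashi98} and one parameter families \cite{Hayashi02}. Keyl \cite{Keyl} computed the rate function of a unitarily covariant scheme for mixed states. Grootveld, Maloney, Pollack and Wu \cite{GMPW} recently proved that Keyl's rate function is the best among consistent covariant schemes obeying a large deviation principle; see also \cite{GMPW2}. They showed as well that a noncovariant scheme can do better at a prescribed pair of true state and estimate. These results do not give the best error probability of an unrestricted experiment.

In this paper we find that optimum for small thresholds. The result covers states of every rank and every loss that locally resembles a squared norm, and it comes with bounds valid for all $N$. For a loss that is not unitarily invariant, the optimum can exceed the rate of Keyl's scheme by a factor approaching two. For a nonsmooth loss, it can depend on whether the threshold is known when the measurement is chosen, and we give the exact rate in both cases.

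Section \ref{sec:tomography} fixes the setting and section \ref{sec:known} recalls the known bounds. Section \ref{sec:main} contains the main theorem, its analysis and examples. Section \ref{sec:discussion} discusses its scope, and section \ref{sec:summary} is a summary. The proofs are in the Appendix.

\section{Overview of quantum tomography}\label{sec:tomography}

Let $\mathcal H=\mathbf C^d$ with $d\ge2$, and let $k=d^2-1$. Choose traceless Hermitian matrices $\hat\sigma_1,\dots,\hat\sigma_k$ with $\Tr[\hat\sigma_\alpha\hat\sigma_\beta]=2\delta_{\alpha\beta}$, and write a density operator as
\[
\hat\rho(s)=\frac{\hat I}{d}+\frac12\,s\cdot\hat\sigma,\qquad s_\alpha=\Tr[\hat\rho(s)\hat\sigma_\alpha].
\]
The parameters form a compact convex set $S\subset\mathbf R^k$, whose interior $S^o$ corresponds to the full rank states. The eigenvalues of $\hat\rho(s)$ are denoted by $\rho_1\ge\dots\ge\rho_d$, and $\sigma_1(X)$ is the largest eigenvalue of a Hermitian matrix $X$.

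A \emph{strategy} is a sequence of POVMs $M_N$ on $\mathcal H^{\otimes N}$ with outcome $\est\in S$. This includes every adaptive or collective experiment followed by any reconstruction scheme.

A loss function is a Borel map $\Delta:S\times S\to[0,\infty]$. Let $O$ be a relatively open subset of $S$. We call $\Delta$ \emph{regular on $O$} if there are a Borel map $g:\mathbf R^k\to\mathbf R^l$, of class $C^1$ on an open set containing $O$, and norms $\|\cdot\|_s$ on $\mathbf R^l$, depending continuously on $s\in O$, with the following property. For every compact $\cK\subset O$ and every $\eta\in(0,1)$, all sufficiently small $\epsilon>0$ satisfy
\begin{equation}\label{eq:regular}
\|g(s')-g(s)\|_s\le(1-\eta)\epsilon
\ \Longrightarrow\ \Delta(s',s)\le\epsilon^2
\ \Longrightarrow\ \|g(s')-g(s)\|_s\le(1+\eta)\epsilon
\end{equation}
for all $s\in\cK$ and $s'\in S$. If the norms come from inner products, we call $\Delta$ \emph{quadratic} and define a real symmetric matrix $H_s\ge0$ by $\|Dg(s)v\|_s^2=\frac12v\cdot H_sv$.

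The square of any norm of $\hat\rho(s')-\hat\rho(s)$ is regular on all of $S$. So is the squared error, in any norm, of a list of smooth functions of the state. A continuous loss that vanishes only on the diagonal, and is $C^2$ near the diagonal of $S^o$ with positive definite Hesse matrix $H_s$, is regular and quadratic on $S^o$ by Taylor's theorem. This last class is the setting of \cite{STM}, and it contains the infidelity.

\section{Overview of error probability bounds}\label{sec:known}

The error probability of a strategy and its normalized exponent are
\begin{align*}
P_N(s,\epsilon)&:=\Tr\bigl[\hat\rho(s)^{\otimes N}M_N(\{s':\Delta(s',s)>\epsilon^2\})\bigr],\\
R(s,\epsilon)&:=\liminf_{N\to\infty}\frac{-1}{N\epsilon^2}\log P_N(s,\epsilon).
\end{align*}
We define the \emph{pointwise rate} and the \emph{locally uniform rate} by
\[
R(s):=\liminf_{\epsilon\to0}R(s,\epsilon),\qquad
R_*(s):=\liminf_{(s',\epsilon)\to(s,0)}R(s',\epsilon).
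\]
A strategy is \emph{consistent} if $P_N(s,\epsilon)\to0$ for all $s\in O$ and $\epsilon>0$.

Suppose that a tester with Fisher matrix $F_s$ is repeated on each copy. For a smooth loss and $s\in S^o$, the theorem of \cite{STM} states that every consistent estimator obeys
\begin{equation}\label{eq:STM}
\liminf_{\epsilon\to0}\liminf_{N\to\infty}\frac{1}{N\epsilon^2}\log P_N(s,\epsilon)
\ge-1/\sigma_1\bigl(\sqrt{H_s}F_s^{-1}\sqrt{H_s}\bigr),
\end{equation}
with equality for maximum likelihood if the tester is informationally complete. Replacing $F_s$ by the symmetric logarithmic derivative (SLD) Fisher matrix gives a bound for all repeated testers.

Once collective measurements are admitted, consistency alone no longer gives a meaningful bound at each point. In one parameter families, Hayashi \cite{Hayashi02} showed that a consistent strategy can exceed the SLD rate at a chosen state, whereas the SLD rate is the true bound under a uniformity condition. For this reason our converse is stated for $R$ at almost every state, and for $R_*$ at every state.

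\section{Main result and analysis}\label{sec:main}

\subsection{Main theorem}

Let $\cM\cong\mathbf C^m$, $m=d^2$, be the space of complex $d\times d$ matrices with the norm $|z|^2=\Tr[z^\dagger z]$. For $A\ne0$, let $\Phi(A)\in S$ be the parameter of the state $AA^\dagger/|A|^2$, and put $G=g\circ\Phi$. If $|A|=1$ and $s=\Phi(A)\in O$, the derivative of $G$ at $A$ is the real linear map
\begin{equation}\label{eq:L}
L_Az=Dg(s)\,\Bigl(2\re\Tr\bigl[A^\dagger(\hat\sigma_\alpha-s_\alpha)z\bigr]\Bigr)_{\alpha=1}^k .
\end{equation}
It defines a real seminorm $\nu_A(z):=\|L_Az\|_s$ on $\cM$.

A \emph{disc} is a polynomial map $f:\mathbf C\to\cM$ with $f(0)=0$. Brackets $\av{\cdot}$ denote the average over the unit circle $\zeta=e^{it}$. For a real seminorm $\nu$ on $\cM$, set
\begin{equation}\label{eq:constants}
\Gamma[\nu]:=\sup_{f\neq0}\frac{\av{\nu(f)^2}}{\av{|f|^2}},\qquad
\Lambda[\nu]:=\sup_{f\neq0}\frac{\av{\ind\{\nu(f)>1\}}}{\av{|f|^2}},
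\end{equation}
where $f$ runs over discs. We write $\Gamma(s):=\Gamma[\nu_A]$ and $\Lambda(s):=\Lambda[\nu_A]$. The choice of $A$ does not matter, since any two choices differ by a unitary $U$ on the right and $\nu_{AU}(zU)=\nu_A(z)$. Thus $\Gamma$ and $\Lambda$ are the squared norms of $f\mapsto L_Af$ as a map from the Hardy space $H^2_0$ to $L^2$ and to weak $L^2$, respectively. Both are continuous on $O$, and $\Lambda\le\Gamma$ (Lemma \ref{lem:cont}). We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:main}
Let $\Delta$ be regular on $O\subseteq S$.
\begin{enumerate}
\item[(a)] Every strategy satisfies $R(s)\le1/\Gamma(s)$ for Lebesgue almost every $s\in O$, and $R_*(s)\le1/\Gamma(s)$ for every $s\in O$.

\item[(b)] For every $\eta\in(0,1)$ there are a constant $C=C(d,\eta)$ and one strategy with the following property. For every compact $\cK\subset O$ there is $\epsilon_0>0$ such that
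\begin{equation}\label{eq:upper}
P_N(s,\epsilon)\le C\exp\Bigl[-\frac{(1-\eta)N\epsilon^2}{\Gamma(s)+\eta}\Bigr]
\qquad(N\ge1,\ s\in\cK,\ 0<\epsilon\le\epsilon_0).
\end{equation}
Hence the supremum of $R_*(s)$ over all strategies is $1/\Gamma(s)$ at every $s\in O$.

\item[(c)] If the POVMs may also depend on $\epsilon$, then Eq.~\eqref{eq:upper} can be achieved with $\Lambda$ in place of $\Gamma$. Conversely, let $s\in O$ and $0<\lambda<\Lambda(s)$. There are $c,a,\epsilon_0>0$ such that, for all $N\ge1$ and $0<\epsilon\le\epsilon_0$, every POVM satisfies
\begin{equation}\label{eq:lower}
\sup_{s'\in S,\ |s'-s|\le a\epsilon}P_N(s',\epsilon)\ge c\,e^{-N\epsilon^2/\lambda}.
\end{equation}

\item[(d)] If $\Delta$ is quadratic, then
\begin{equation}\label{eq:RLD}
\Gamma(s)=\Lambda(s)=\sigma_1\bigl(\sqrt{H_s}\,Z_s\sqrt{H_s}\bigr),\qquad
(Z_s)_{\alpha\beta}:=\Tr[\hat\rho(s)\hat\sigma_\alpha\hat\sigma_\beta]-s_\alpha s_\beta .
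\end{equation}
\end{enumerate}
\end{theorem}

We outline the proof, which rests on five lemmas. Lemma \ref{lem:cont} gives the continuity of the two constants. Lemma \ref{lem:disc} uses the fact that the logarithm of any outcome probability is, up to normalization, plurisubharmonic in $A$. An event that is likely at the center of a disc therefore cannot be too unlikely along its boundary, and this leads to (a). Lemma \ref{lem:center} shows that a deliberate bias of order $\epsilon$ does not help, which is needed for Eq.~\eqref{eq:lower}. In the other direction, Lemma \ref{lem:seed} shows that for coherent states the disc inequalities are the only obstruction: any error profile that satisfies them is realized by a measurement. Lemma \ref{lem:coherent} converts copies of a mixed state into a coherent state, so that this measurement can be used for tomography.

\subsection{Meaning of the bounds}

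The number $1/\Gamma(s)$ is the best rate for an experiment that must serve all small thresholds, as in Eq.~\eqref{eq:STM}. The converse applies even to strategies designed for a small neighborhood of $s$, while the strategy in (b) uses no prior knowledge of $s$. The number $1/\Lambda(s)$ is the best rate when the tolerance is specified in advance.

The constants in Eqs.~\eqref{eq:upper} and \eqref{eq:lower} do not depend on $N$ or $\epsilon$, so the theorem also fixes the sample size at high confidence. Suppose that $O=S$ and $\Lambda\not\equiv0$. Let $N(\epsilon,\alpha)$ be the least $N$ for which some POVM has error probability at most $\alpha$ at every state. The two halves of (c) give
\[
N(\epsilon,\alpha)=(1+o(1))\,\max_{s\in S}\Lambda(s)\,\frac{\log(1/\alpha)}{\epsilon^2}
\]
as $\epsilon$ and $\alpha$ tend to zero at any relative speed.

For the usual losses the constants are explicit.

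\begin{corollary}\label{cor:explicit}
\begin{enumerate}
\item[(i)] For $\Delta=\Tr[(\hat\rho'-\hat\rho)^2]$ we have $\Gamma=\Lambda=2\rho_1$ on $S$.
\item[(ii)] For the infidelity $\Delta=1-(\Tr|\sqrt{\hat\rho'}\sqrt{\hat\rho}|)^2$ we have $\Gamma=\Lambda=\rho_1/(\rho_1+\rho_d)$ on $S^o$.
\item[(iii)] For the squared trace distance $\Delta=(\frac12\Tr|\hat\rho'-\hat\rho|)^2$ and even $d$ we have
\[
\Gamma=\Lambda=\rho_1+\dots+\rho_{d/2}\quad\text{on }S.
\]
For $d=2h+1$, both constants lie between $\sum_{i\le h}\rho_i$ and $\sum_{i\le h}\rho_i+\frac12\rho_{h+1}$.
\end{enumerate}
\end{corollary}

For these unitarily invariant losses, the main point is that the rates bind all strategies, including noncovariant and threshold-dependent ones. We do not claim that they improve on the rates of Keyl's scheme.

\subsection{Relation to quantum Fisher matrices and risk functions}

On $S^o$, the matrix $Z_s$ is the inverse of the right logarithmic derivative (RLD) Fisher matrix, up to a transposition convention, and $\re Z_s$ is the inverse SLD Fisher matrix \cite{YuenLax,Holevo}. Part (d) thus says that optimizing over all experiments replaces $F_s$ in Eq.~\eqref{eq:STM} by the RLD matrix. Its inverse $Z_s$ is a polynomial in $s$, and it remains meaningful on the boundary.

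Put $Q_s=\sqrt{H_s}Z_s\sqrt{H_s}$. The Holevo bound for the risk is $(\tr\re Q_s+\tr|\im Q_s|)/2N$; see \cite{Holevo,YCH} for its attainability and for the error distribution on the scale $N^{-1/2}$. So, as \cite{STM} found for a fixed tester, one matrix governs both criteria.

\subsection{Examples}\label{sec:examples}

We take one qubit in the state $s=(0,0,r)$ and write $x=s'-s$. The eigenvalues of $Z_s$ are $1\pm r$ and $1-r^2$.

First let $\Delta=|x|^2/4$ be the squared trace distance. The optimal rate is $2/(1+r)$. At the radius $r=0.7$ used in \cite{STM} this is about $1.18$. The best orientation of the six state tester studied there gives about $0.80$, and the SLD bound is $2$.

Next let $\Delta=x_1^2+\tau(x_2^2+x_3^2)$ with $0<\tau<1$, and let $0<r<1$. Eq.~\eqref{eq:RLD} gives
\[
\Gamma(s)=1+\tau+\sqrt{(1-\tau)^2+4\tau r^2}\le2(1+r\sqrt\tau).
\]
At the estimate $r(\sin\theta,0,\cos\theta)$, the loss is asymptotic to $r^2\theta^2$ as $\theta\to0$, and Keyl's rate function \cite{Keyl} is
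\[
r\log\frac{1+r}{1+r\cos\theta}\sim\frac{r^2\theta^2}{2(1+r)}.
\]
By \cite[Theorem 1.2]{GMPW}, every consistent covariant scheme with a large deviation principle therefore has $R(s)\le1/[2(1+r)]$. The optimum is strictly larger, and the ratio tends to $1+r$ as $\tau\to0$.

Finally let $\Delta=\max_\alpha x_\alpha^2$, so that all three Bloch components must be accurate. We show in the Appendix that at $r=1$
\begin{equation}\label{eq:gap}
\Lambda(s)\le\frac{24}{7}<4=\Gamma(s).
\end{equation}
By continuity, $\Lambda<\Gamma$ on an open set of full rank states. There, measurements tuned to the threshold have a strictly better locally uniform rate than any threshold-independent strategy.

\subsection{Extension of the theorem for a fixed tester}

Let $\Pi=\{\hat\Pi_x\}_{x\in\Omega}$ be a finite, informationally complete POVM with nonzero elements. Let $p_s(x)=\Tr[\hat\rho(s)\hat\Pi_x]$, and let $w_x=\nabla_sp_s(x)$, which does not depend on $s$. For $s\in O$ define
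\[
F_s[v]:=\sum_{x\in\Omega}\frac{(w_x\cdot v)^2}{p_s(x)}\in[0,\infty],\qquad
\Gamma_\Pi(s):=\sup_{v\ne0}\frac{2\|Dg(s)v\|_s^2}{F_s[v]},
\]
with $0/0=0$ in the sum. For a quadratic loss and $s\in S^o$, we have $\Gamma_\Pi(s)=\sigma_1(\sqrt{H_s}F_s^{-1}\sqrt{H_s})$. The next statement therefore contains Eq.~\eqref{eq:STM} and its equality case for such testers.

\begin{theorem}\label{thm:fixed}
Let $\Delta$ be regular on $O$, and let $\Pi$ be measured on each copy. Then $\Gamma_\Pi$ is continuous on $O$. For every compact $\cK\subset O$ and $\eta>0$ there is $\epsilon_0>0$ such that a maximum likelihood estimator satisfies
\[
P_N(s,\epsilon)\le(N+1)^{|\Omega|}\exp\Bigl[-\frac{N\epsilon^2}{\Gamma_\Pi(s)+\eta}\Bigr]
\qquad(N\ge1,\ s\in\cK,\ 0<\epsilon\le\epsilon_0).
\]
Every consistent estimator satisfies Eq.~\eqref{eq:STM} with right side $-1/\Gamma_\Pi(s)$ on $O\cap S^o$, and satisfies $R_*\le1/\Gamma_\Pi$ on $O$. In particular, maximum likelihood has $R_*=1/\Gamma_\Pi$ on all of $O$, including rank deficient states.
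\end{theorem}

\section{Discussion}\label{sec:discussion}

\subsection{Evaluating tester performance}

Theorems \ref{thm:main} and \ref{thm:fixed} give $\Gamma\le\Gamma_\Pi$. The ratio $\Gamma(s)/\Gamma_\Pi(s)$ is the fraction of the best possible exponent that the tester $\Pi$ delivers near $s$. In contrast to the SLD bound, this benchmark can be approached by actual measurements, although we do not study their implementation cost.

\subsection{Exceptional states}

The null set in Theorem \ref{thm:main}(a) cannot be removed. Test whether half of the copies are all in a fixed pure state, report that state if they are, and otherwise run a consistent strategy on the other half. The result is consistent and never errs at the chosen state. Part (a) says that such superefficiency is confined to a null set, in analogy with Le Cam's theorem for the variance \cite{LeCam}.

\subsection{Open problems}

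Our results concern small thresholds in fixed dimension, and the exact exponent at a fixed threshold is not determined here. The converse also uses the whole state space near $s$, because the discs may leave a submodel. It therefore does not settle constrained models, or process and instrument tomography with general strategies.

\section{Summary}\label{sec:summary}

We determined the best rate of decrease of the error probability over all state tomography experiments, for small thresholds and regular losses. It is $1/\Gamma$ for a strategy that does not know the threshold, and $1/\Lambda$ for one that does. For smooth losses the two coincide and are given by the RLD Fisher matrix, while for nonsmooth losses they can differ. The formulas hold up to the boundary of the state space, as does the locally uniform optimality of maximum likelihood for a fixed tester.

\appendix
\section{Proof of the main theorem}

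\subsection{Results from complex analysis}

We abbreviate plurisubharmonic to psh, and use three published theorems. Integrals over $\mathbf C^m$ are Lebesgue integrals.

\begin{description}
\item[(P)] (Poletsky \cite{Poletsky}; Bu and Schachermayer \cite{BS}.) If $\phi:\mathbf C^m\to\mathbf R$ is upper semicontinuous, then $u(z)=\inf_f\av{\phi(z+f)}$, with $f$ ranging over discs, is psh or identically $-\infty$. The usual statement allows maps holomorphic near the closed unit disc. Polynomials give the same infimum, by uniform approximation and Fatou's lemma.

\item[(OT)] (Ohsawa and Takegoshi \cite{OT}, extension from a point.) If $\varphi$ is psh on the unit ball of $\mathbf C^m$ and $\varphi(0)=0$, there is a holomorphic $h_0$ on the ball with $h_0(0)=1$ and $\int_{|z|<1}|h_0|^2e^{-\varphi}\le C_m$, where $C_m$ depends only on $m$.

\item[(H)] (H\"ormander \cite[Theorem 4.4.2]{Hormander}.) If $\psi$ is psh on $\mathbf C^m$ and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\psi}<\infty$, then $\bar\partial v=\omega$ has a solution with $\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\psi}$.
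\end{description}

\subsection{Five lemmas}

First, we record the elementary properties of the two constants. Rescaling $f$ in Eq.~\eqref{eq:constants} gives
\begin{equation}\label{eq:scale}
\av{\ind\{\nu(f)>r\}}\le r^{-2}\Lambda[\nu]\av{|f|^2}\qquad(r>0).
\end{equation}

\begin{lemma}\label{lem:cont}
We have $\Lambda[\nu]\le\Gamma[\nu]\le\max_{|z|=1}\nu(z)^2$. Both constants are continuous under uniform convergence of $\nu$ on the unit sphere. In particular, $\Gamma(s)$ and $\Lambda(s)$ are continuous on $O$.
\end{lemma}

\begin{proof}
The first claim follows from $\ind\{\nu>1\}\le\nu^2$. Suppose that $|\nu'-\nu|\le\kappa|\cdot|$ with $0<\kappa<1$. Minkowski's inequality gives $\Gamma[\nu']^{1/2}\le\Gamma[\nu]^{1/2}+\kappa$. If $\nu'(z)>1$, then $\nu(z)>1-\sqrt\kappa$ or $|z|>\kappa^{-1/2}$. Hence $\Lambda[\nu']\le(1-\sqrt\kappa)^{-2}\Lambda[\nu]+\kappa$. Exchanging $\nu$ and $\nu'$ proves continuity. For the last claim, take $A=\hat\rho(s)^{1/2}$, which is continuous in $s$.
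\end{proof}

Second, we prove the inequality behind both converse statements.

\begin{lemma}\label{lem:disc}
Let $q(s)$ be the probability of a fixed event when a POVM is measured on $\hat\rho(s)^{\otimes N}$. If $|A|=1$ and $f$ is a disc with $|f|<1$ on the unit circle, then
\[
\log q(\Phi(A))\le\av{\log q(\Phi(A+f))}+N\av{|f|^2}.
\]
\end{lemma}

\begin{proof}
Let $E\ge0$ be the operator of the event. For $B\ne0$, the quantity $|B|^{2N}q(\Phi(B))$ is the squared Hilbert--Schmidt norm of $E^{1/2}B^{\otimes N}$. This matrix is holomorphic in $B$, so the logarithm of its norm is psh. The submean inequality along $A+f$ gives
\[
\log q(\Phi(A))\le\av{\log q(\Phi(A+f))}+N\av{\log|A+f|^2}.
\]
Since $\av f=0$, we have $\av{\log|A+f|^2}\le\av{|A+f|^2}-1=\av{|f|^2}$.
\end{proof}

Third, we show that moving the center of the error ball does not reduce $\Lambda$. The argument adapts the concave envelope method of Alvarez, Lasry and Lions \cite{ALL}. It is modeled on the concavity of the square root of the torsion function \cite{ML}.

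\begin{lemma}\label{lem:center}
Let $L:\cM\to\mathbf R^l$ be real linear, let $\|\cdot\|$ be a norm on $\mathbf R^l$, and put $\nu(z)=\|Lz\|$. If $0<\lambda<\Lambda[\nu]$, then for every $y\in\mathbf R^l$ there is a disc $f$ with
\[
\av{\ind\{\|Lf-y\|>1\}}>\lambda\av{|f|^2}.
\]
\end{lemma}

\begin{proof}
Suppose that the claim fails for $y$. Replacing $f$ by $-f$ shows that it also fails for $-y$. Call a bounded upper semicontinuous function $w$ on $\mathbf R^l$ \emph{admissible} if $z\mapsto w(x+Lz)+\lambda|z|^2$ is psh for every $x$. Fix $\eta>0$ and put
\[
w_0(x)=\inf_f\bigl[\av{\ind\{\|x+Lf\|\le1+\eta\}}+\lambda\av{|f|^2}\bigr].
\]
This is an infimum of upper semicontinuous functions, and it is admissible by (P) applied to $\ind\{\|x+Lz\|\le1+\eta\}+\lambda|z|^2$. Taking $f=0$ shows that $0\le w_0\le\ind\{\|x\|\le1+\eta\}$. Our supposition gives $w_0=1$ within distance $\eta$ of $\pm y$.

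Convolve $w_0$ with a smooth probability density supported in $\{\|x\|\le\eta\}$. The result $w$ is smooth and admissible, with $0\le w\le1$ and $w(\pm y)=1$. It vanishes outside the interior of $\mathcal B=\{\|x\|\le1+2\eta\}$. Define $w^*=0$ outside $\mathcal B$, and on $\mathcal B$ define
\[
w^*(x)=\max\Bigl\{\tfrac14\bigl(\sqrt{w(x_1)}+\sqrt{w(x_2)}\bigr)^2:\ x_1,x_2\in\mathcal B,\ x_1+x_2=2x\Bigr\}.
\]
By compactness $w^*$ is upper semicontinuous. Also $0\le w^*\le\ind_{\mathcal B}$ and $w^*(0)=1$.

We claim that $w^*$ is admissible. Fix $x\in\mathbf R^l$ and $b\in\cM$, and write $\ell(\zeta)=L(\zeta b)$. We construct a smooth function $\psi$ near $\zeta=0$ such that
\begin{equation}\label{eq:touch}
\psi(\zeta)\le w^*(x+\ell(\zeta)),\qquad\psi(0)=w^*(x),\qquad
\partial_\zeta\partial_{\bar\zeta}\psi(0)\ge-\lambda|b|^2 .
\end{equation}
If $w^*(x)=0$, take $\psi=0$. Otherwise let $x_1,x_2$ be a maximizing pair, labeled so that $w(x_1)>0$. Every point where $w>0$ is interior to the convex set $\mathcal B$. If $w(x_2)=0$, then $\psi=\frac14w(x_1+2\ell)$ satisfies Eq.~\eqref{eq:touch}.

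If $w(x_2)>0$, maximality gives $\nabla\sqrt w(x_1)=\nabla\sqrt w(x_2)$. Put
\[
c_i=\sqrt{w(x_i)/w^*(x)},\qquad v_i=\sqrt{w(x_i+c_i\ell)},\qquad v=\tfrac12(v_1+v_2),\qquad\psi=v^2 .
\]
Since $c_1+c_2=2$, the first two conditions in Eq.~\eqref{eq:touch} hold. The choice of $c_i$ and the equality of the gradients give $v_i-c_iv=O(|\zeta|^2)$. Therefore
\[
\psi=\frac12\sum_i\frac{v_i^2}{c_i}-\frac12\sum_i\frac{(v_i-c_iv)^2}{c_i}
=\frac12\sum_i\frac{w(x_i+c_i\ell)}{c_i}+O(|\zeta|^4).
\]
Admissibility of $w$ now gives $\partial_\zeta\partial_{\bar\zeta}\psi(0)\ge-\frac12\sum_ic_i\lambda|b|^2=-\lambda|b|^2$.

Since $x$ was arbitrary, the function $u(\zeta)=w^*(x+\ell(\zeta))+\lambda|b|^2|\zeta|^2$ is touched from below at every point by a smooth function whose Laplacian is nonnegative at that point. For harmonic $h$ and $\delta>0$, the function $u+\delta|\zeta|^2-h$ therefore has no local maximum. Letting $\delta\to0$, we see that $u$ obeys the maximum principle against harmonic functions, so it is subharmonic. This proves the claim.

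The submean inequality along any disc $f$ now yields
\[
1=w^*(0)\le1-\av{\ind\{\nu(f)>1+2\eta\}}+\lambda\av{|f|^2}.
\]
Hence $\Lambda[\nu]\le(1+2\eta)^2\lambda$, which is false for small $\eta$.
\end{proof}

Fourth, we construct the measurement. Let $|\alpha\rangle$, $\alpha\in\cM$, be the coherent states in the symmetric Fock space over $\cM$, and let $\hat D(\alpha)$ be the displacement operators. We use the displacement covariant POVMs of \cite{Holevo}. Passing from a psh weight to a holomorphic function by means of (OT) is an idea of Demailly \cite{Demailly}.

\begin{lemma}\label{lem:seed}
Let $W:\cM\to[0,\infty)$ be lower semicontinuous, and suppose that $\av{W(f)}\le\av{|f|^2}$ for every disc. For each $\delta\in(0,1)$ there is a POVM whose outcome on $|\alpha\rangle$ is $\alpha+\xi$, where the law of $\xi$ does not depend on $\alpha$ and
\[
\mathbb E\,e^{(1-\delta)W(\xi)}\le C(m,\delta).
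\]
The constant does not depend on $W$.
\end{lemma}

\begin{proof}
Apply (P) to $|z|^2-W(z)$. The resulting function satisfies $u\le|z|^2-W$, and the hypothesis gives $u(0)=0$. Hence $\varphi=(1-\delta)u$ is psh with $\varphi(0)=0$.

Take $h_0$ from (OT). Fix a smooth cutoff $\vartheta$ with compact support in the unit ball and with $\vartheta=1$ on $\{|z|\le\frac12\}$. By (H) with weight $\varphi+2m\log|z|$, the equation $\bar\partial v=h_0\bar\partial\vartheta$ has a solution with
\[
\int|v|^2e^{-\varphi}|z|^{-2m}(1+|z|^2)^{-2}\le C_m'.
\]
Near the origin, $v$ is holomorphic, $e^{-\varphi}$ is bounded away from zero, and $|z|^{-2m}$ is not integrable. Thus $v(0)=0$. The function $h=\vartheta h_0-v$ is entire, with $h(0)=1$ and $\int|h|^2e^{-\varphi}(1+|z|^2)^{-m-2}\le C_m''$. Consequently
\begin{equation}\label{eq:moment}
\pi^{-m}\int|h|^2e^{-|z|^2+(1-\delta)W}\le\pi^{-m}\int|h|^2e^{-\varphi-\delta|z|^2}\le C(m,\delta).
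\end{equation}

The number $n_h=\pi^{-m}\int|h|^2e^{-|z|^2}$ is finite by Eq.~\eqref{eq:moment}, and $n_h\ge|h(0)|^2=1$ by the submean inequality. By the Bargmann representation there is a unit vector $\chi$ with $\langle\chi|z\rangle=n_h^{-1/2}h(-z)e^{-|z|^2/2}$. The operators $\pi^{-m}\hat D(\gamma)|\chi\rangle\langle\chi|\hat D(\gamma)^\dagger\,d\gamma$ form a POVM. On $|\alpha\rangle$, the variable $\xi=\gamma-\alpha$ has density $\pi^{-m}n_h^{-1}|h(\xi)|^2e^{-|\xi|^2}$. Eq.~\eqref{eq:moment} completes the proof.
\end{proof}

Fifth, we convert copies of the state into a coherent state. This is a Poissonized form of the random purification channel \cite{TWZ}, which was applied to tomography in \cite{PSTW}. We include the short construction of \cite{GML}.

\begin{lemma}\label{lem:coherent}
Let $\delta\in(0,1)$ and $n=(1-\delta)N$. There is a channel that maps every $\hat\rho^{\otimes N}$ to a state within trace distance $e^{-\delta^2N/2}$ of the mixture of the coherent states $|\sqrt n\,\hat\rho^{1/2}U\rangle$ over Haar distributed unitaries $U$.
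\end{lemma}

\begin{proof}
Identify $A\in\cM$ with $\psi_A=(A\otimes\hat I)\sum_i|ii\rangle$, and let $T_j=\int(\psi_U\psi_U^\dagger)^{\otimes j}dU$. The partial trace of $T_j$ over the second factors is the identity, so $\mathcal R_j(X)=T_j^{1/2}(X\otimes\hat I)T_j^{1/2}$ is a channel. The operator $T_j$ commutes with $V^{\otimes j}\otimes\hat I$ for unitary $V$. This is a polynomial identity in $V$, so it holds for all matrices $V$. It follows that
\[
\mathcal R_j(\hat\rho^{\otimes j})=\int\bigl(\psi_{\hat\rho^{1/2}U}\psi_{\hat\rho^{1/2}U}^\dagger\bigr)^{\otimes j}dU .
\]
Averaging over the phase of $U$ removes all coherences between particle numbers. The target mixture is therefore $\bigoplus_je^{-n}\frac{n^j}{j!}\mathcal R_j(\hat\rho^{\otimes j})$. Draw $j$ from the Poisson law of mean $n$. Apply $\mathcal R_j$ to $j$ copies if $j\le N$, and output the vacuum otherwise. By the Chernoff bound, the second case has probability at most $e^{N(\delta+\log(1-\delta))}\le e^{-\delta^2N/2}$.
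\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Part (a).}
The set where $R>1/\Gamma$ is covered by the countably many sets
\[
Y=\{s\in O:\ r\Gamma(s)>1,\ R(s,\epsilon)\ge r\text{ for all }0<\epsilon<\epsilon_1\}
\]
with $r,\epsilon_1$ positive and rational. Each $Y$ is Borel, because $\epsilon^2R(s,\epsilon)$ is nondecreasing in $\epsilon$ and so rational $\epsilon$ suffice.

Suppose that some $Y$ has positive measure. The map $\Phi$ is a submersion from the invertible matrices onto $S^o$, so $\Phi^{-1}(Y)$ has positive measure. It therefore contains one of its Lebesgue density points $A$. Since it is a cone, we may take $|A|=1$. Put $s=\Phi(A)\in Y$.

Fix a disc $f$ and $\eta\in(0,1)$. For $b\in\cM$ with $|b|\le\eta$, define
\[
f_b(\zeta)=f(\zeta)+\zeta b,\qquad s_{b,t}=\Phi\bigl(A+\epsilon f_b(e^{it})\bigr),\qquad
h_{b,t}=\bigl(\nu_A(f_b(e^{it}))-2\eta\bigr)_+ .
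\]
Let $\cE$ be the event $\|g(\est)-g(s)\|_s\le\eta\epsilon$, and let $q_N(\cdot)$ be its probability. Since $s\in Y$, Eq.~\eqref{eq:regular} gives $q_N(s)\to1$ for each small $\epsilon$. On $\cE$ we have
\[
\|g(\est)-g(s_{b,t})\|_{s_{b,t}}\ge\epsilon\bigl(\nu_A(f_b(e^{it}))-\eta-o(1)\bigr)
\]
as $\epsilon\to0$, uniformly in $b$ and $t$. The function $h_{b,t}$ is bounded. So, for small $\epsilon$, Eq.~\eqref{eq:regular} shows that $\cE$ implies $\Delta(\est,s_{b,t})>\epsilon^2h_{b,t}^2$ whenever $h_{b,t}>0$. Hence
\[
\liminf_{N\to\infty}\frac{-1}{N}\log q_N(s_{b,t})\ge r\epsilon^2h_{b,t}^2\,\ind\{s_{b,t}\in Y\}.
\]
Lemma \ref{lem:disc} for the disc $\epsilon f_b$, followed by Fatou's lemma, gives
\begin{equation}\label{eq:fatou}
r\av{h_{b,t}^2\,\ind\{s_{b,t}\in Y\}}\le\av{|f_b|^2}.
\end{equation}

Average Eq.~\eqref{eq:fatou} over $b$ uniform in the ball $|b|\le\eta$. For fixed $t$, the point $A+\epsilon f_b(e^{it})$ is uniform in a ball of radius $\eta\epsilon$ at distance $O(\epsilon)$ from the density point $A$. Thus $s_{b,t}\in Y$ with probability tending to one as $\epsilon\to0$, and the indicator disappears in the limit. Letting $\eta\to0$ next, we obtain $r\av{\nu_A(f)^2}\le\av{|f|^2}$. Since $f$ was arbitrary, $r\Gamma(s)\le1$, which contradicts $s\in Y$. This proves the first assertion.

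If $R_*(s)>1/\Gamma(s)$ at some $s\in O$, then by Lemma \ref{lem:cont} we have $R>1/\Gamma$ on a neighborhood of $s$ in $S$. Such a neighborhood has positive measure, so the second assertion follows.

\paragraph{The converse in part (c).}
Take $A=\hat\rho(s)^{1/2}$. By Lemma \ref{lem:center} and monotone convergence, for each $y$ with $\|y\|_s\le2$ there are a disc $f_y$ and $\eta_y>0$ such that
\[
\theta_y:=\av{\ind\{\|L_Af_y-y\|_s>1+2\eta_y\}}>\lambda\av{|f_y|^2}.
\]
Cover $\{\|y\|_s\le2\}$ by finitely many, say $J$, of the open balls with center $y$ and radius $\eta_y$. These choices do not depend on $N$, $\epsilon$ or the POVM. For the $J$ selected discs and small $\epsilon$, the states $s_t=\Phi(A+\epsilon f_y(e^{it}))$ satisfy $|s_t-s|\le a\epsilon$ with a fixed $a$. Let $p^*$ be the supremum in Eq.~\eqref{eq:lower}.

If $P_N(s,\epsilon)\ge\frac12$, then $p^*\ge\frac12$. Otherwise, by Eq.~\eqref{eq:regular}, there is a selected $y$ for which the event
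\[
\cE=\bigl\{\|g(\est)-g(s)-\epsilon y\|_s<\epsilon\eta_y\bigr\}
\]
has probability at least $1/2J$ under $s$. For each $t$ counted by $\theta_y$, this event implies $\|g(\est)-g(s_t)\|_{s_t}\ge\epsilon(1+\eta_y-o(1))$, uniformly in $t$. For small $\epsilon$ it thus implies $\Delta(\est,s_t)>\epsilon^2$, and its probability under $s_t$ is at most $p^*$. For the other $t$ we bound its probability by one. Lemma \ref{lem:disc} gives
\[
-\log2J\le\theta_y\log p^*+N\epsilon^2\theta_y/\lambda .
\]
Eq.~\eqref{eq:lower} follows, with $c$ the minimum of $(2J)^{-1/\theta_y}$ over the selected $y$.

\paragraph{Part (b) and attainability in part (c).}
We use a preliminary estimate to select the main measurement, as in \cite{GM,Hayashi02}. Put $\delta=\eta/5$, $n=(1-\delta)N$ and $n'=(1-\delta)n$. Let $\tilde O$ be the set of unit vectors in $\Phi^{-1}(O)$.

For $B\in\tilde O$, use Lemma \ref{lem:cont} to choose $\kappa_B>0$ such that the norm $\mu_B=\nu_B+\kappa_B|\cdot|$ satisfies $\Gamma[\mu_B]<\Gamma[\nu_B]+\delta$ and $\Lambda[\mu_B]<\Lambda[\nu_B]+\delta$. Both constants of $\mu_B$ are positive. Since $G$ is $C^1$ near $B$, and the norms and constants are continuous, there is $a_B\in(0,1)$ such that
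\begin{equation}\label{eq:local}
\|G(A+z)-G(A)\|_s\le\mu_B(z),\qquad\Gamma[\mu_B]\le\Gamma(s)+\delta,\qquad\Lambda[\mu_B]\le\Lambda(s)+\delta
\end{equation}
whenever $A\in\tilde O$, $s=\Phi(A)$, $|A-B|\le2a_B$ and $|z|\le a_B$. Choose countably many $B_1,B_2,\dots$ whose open balls $\{|\cdot-B_i|<a_i\}$ in $\cM$ cover $\tilde O$. Here $a_i,\kappa_i,\mu_i$ are the data of $B_i$.

Put $r=(1-\delta)\epsilon\sqrt{n'}$, and define
\[
W_i=\frac{\mu_i^2}{\Gamma[\mu_i]}\quad\text{for (b)},\qquad
W_i=\frac{r^2}{\Lambda[\mu_i]}\,\ind\{\mu_i>r\}\quad\text{for (c)}.
\]
By Eqs.~\eqref{eq:constants} and \eqref{eq:scale}, both choices satisfy the hypothesis of Lemma \ref{lem:seed}. The first does not depend on $\epsilon$.

The strategy begins with the channel of Lemma \ref{lem:coherent}. At a cost of $e^{-\delta^2N/2}$ in the error probability, we may then assume that we hold $|\sqrt nA\rangle$ for an unknown unit $A$ with $\Phi(A)=s$. The remaining steps are as follows.
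\begin{enumerate}
\item Use beam splitters to obtain $|\sqrt{\delta n}A\rangle\otimes|\sqrt{n'}A\rangle$.
\item Heterodyne the first factor and rescale. This gives $A_0=A+\xi_0/\sqrt{\delta n}$, where $\xi_0$ has density $\pi^{-m}e^{-|z|^2}$. Let $i$ be the least index with $|A_0-B_i|<a_i$.
\item Measure the second factor with the POVM of Lemma \ref{lem:seed} for $W_i$ and rescale. This gives $A_1=A+\xi/\sqrt{n'}$. Report $\est=\Phi(A_1)$.
\end{enumerate}
If no index exists or $A_1=0$, report a fixed state.

Let $\cK\subset O$ be compact. The unit vectors in $\Phi^{-1}(\cK)$ form a compact set. So there are $J$ and $0<a\le\min_{i\le J}a_i$ such that its closed $a$-neighborhood is covered by the first $J$ balls. Let $s\in\cK$. Since $\mathbb Ee^{|\xi_0|^2/2}=2^m$, we have $|A_0-A|\le a$ except with probability at most $2^me^{-\delta na^2/2}$. When this holds, $i\le J$ and $|A-B_i|\le2a_i$.

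Choose $\epsilon_0\le\min_{i\le J}\kappa_ia_i$ so small that Eq.~\eqref{eq:regular} holds on $\cK$ for $\epsilon\le\epsilon_0$, with $\delta$ in place of $\eta$. If $\mu_i(\xi)\le r$, then $z=\xi/\sqrt{n'}$ satisfies $\mu_i(z)\le(1-\delta)\epsilon$, and hence $|z|\le a_i$. Eqs.~\eqref{eq:local} and \eqref{eq:regular} then give $\Delta(\est,s)\le\epsilon^2$. Conditionally on $A_0$, Markov's inequality and Lemma \ref{lem:seed} bound the probability of $\mu_i(\xi)>r$ by $C(m,\delta)e^{-(1-\delta)r^2/\Gamma[\mu_i]}$ in case (b). Altogether,
\[
P_N(s,\epsilon)\le e^{-\delta^2N/2}+2^me^{-\delta na^2/2}
+C(m,\delta)\exp\Bigl[-\frac{(1-\delta)^5N\epsilon^2}{\Gamma(s)+\delta}\Bigr].
\]
In case (c) the same bound holds with $\Lambda$ in place of $\Gamma$. After decreasing $\epsilon_0$, the first two terms sum to at most $(1+2^m)e^{-N\epsilon^2/\eta}$ for all $N$. Since $(1-\delta)^5\ge1-\eta$, Eq.~\eqref{eq:upper} follows. Taking for $\cK$ a compact neighborhood of $s$ gives $R_*(s)\ge(1-\eta)/(\Gamma(s)+\eta)$ in case (b). With (a), this proves the last sentence of (b).

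\paragraph{Part (d).}
Define the complex linear map $T:\cM\to\mathbf C^k$ by $(Tz)_\alpha=\Tr[A^\dagger(\hat\sigma_\alpha-s_\alpha)z]$. Then $TT^\dagger=Z_s$, and Eq.~\eqref{eq:L} gives
\[
\nu_A(z)^2=z^\dagger Pz+\re\bigl[(Tz)^{\mathsf T}H_sTz\bigr],\qquad P=T^\dagger H_sT,
\]
where $z$ is viewed as a vector in $\mathbf C^m$. Note that $\sigma_1(P)=\sigma_1(\sqrt{H_s}Z_s\sqrt{H_s})$.

Consider any seminorm of the form $\nu^2=z^\dagger Pz+\re q(z)$, with $P$ Hermitian and $q$ a complex quadratic form. For a disc $f$ we have $\av{q(f)}=q(f(0))=0$. Hence $\av{\nu(f)^2}=\av{f^\dagger Pf}$, and $\Gamma[\nu]=\sigma_1(P)$.

Suppose first that $\nu$ is a norm, and let $b$ be a unit eigenvector of $P$ for $\sigma_1(P)$. Let $\phi$ map the unit disc conformally onto the ellipse $\{\zeta:\nu(\zeta b)<1+\eta\}$, with $\phi(0)=0$. By Carath\'eodory's theorem, $\phi$ extends to a homeomorphism of the closures. It is therefore a uniform limit of polynomials $\phi_j$ vanishing at $0$. On the circle $\nu(\phi b)=1+\eta$, so $\sigma_1(P)\av{|\phi|^2}=(1+\eta)^2$, and $\nu(\phi_jb)>1$ on the whole circle for large $j$. Thus $\Lambda[\nu]\ge\sigma_1(P)/(1+\eta)^2$ for every $\eta>0$, and $\Lambda[\nu]=\Gamma[\nu]$. For a seminorm, apply this to $(\nu^2+\kappa^2|\cdot|^2)^{1/2}$ and let $\kappa\to0$, using Lemma \ref{lem:cont}. \qed

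\subsection{Proof of Corollary \ref{cor:explicit} and Eq.~\eqref{eq:gap}}

Work in an eigenbasis of $\hat\rho$ and take $A=\hat\rho^{1/2}$. The map $L_A$ vanishes on $\mathbf CA$, so it suffices to consider $z$ orthogonal to $A$. The first order change of the state is then $\dot\rho(z)=zA+Az^\dagger$, with entries $z_{ij}\sqrt{\rho_j}+\sqrt{\rho_i}\,\bar z_{ji}$.

In cases (i) and (ii) we have $\nu_A^2=\sum_{ij}c_{ij}|\dot\rho_{ij}|^2$, with $c_{ij}=1$ and $c_{ij}=1/[2(\rho_i+\rho_j)]$ respectively; the second is the Bures metric \cite{Hubner}. The Hermitian part of this form is $2\sum_{ij}c_{ij}\rho_j|z_{ij}|^2$. In both cases its maximum over unit $z$ is attained at $z=|d\rangle\langle1|$, which is orthogonal to $A$. The proof of (d) gives the stated values.

In case (iii), $\nu_A(z)=\frac12\Tr|\dot\rho(z)|$. Let $h=\lfloor d/2\rfloor$ and $\Sigma=\sum_{i\le h}\rho_i$. The disc $f(\zeta)=\zeta\sum_{i\le h}\sqrt{\rho_i}\,|i+h\rangle\langle i|$ has $|f|^2=\Sigma$ and $\nu_A(f)=\Sigma$ on the whole circle. Rescaling it gives $\Lambda\ge\Sigma$.

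For the upper bound, let $f=\sum_{j\ge1}f_j\zeta^j$ be any disc orthogonal to $A$, and put $v=\av{\nu_A(f)^2}$. On the circle define the Hermitian matrix $X=\nu_A(f)\operatorname{sgn}\dot\rho(f)$. Let $X_j$ be its Fourier coefficients, and set $Q=\sum_{j\ge1}X_j^\dagger X_j$. Then
\[
v=\tfrac12\av{\Tr[X\dot\rho(f)]}=\re\sum_{j\ge1}\Tr[(X_jA)^\dagger f_j]\le\sqrt{\Tr[\hat\rho Q]\,\av{|f|^2}}.
\]
Parseval's identity gives $\sum_{j\in\mathbf Z}X_j^\dagger X_j=\av{X^2}\le v\hat I$. Since $X_{-j}=X_j^\dagger$, this implies $0\le Q\le v\hat I$ and $\Tr Q\le vd/2$. Hence $\Tr[\hat\rho Q]\le v[\Sigma+(d/2-h)\rho_{h+1}]$, and so $\Gamma\le\Sigma+(d/2-h)\rho_{h+1}$. This proves the corollary.

For Eq.~\eqref{eq:gap} we have $A=|1\rangle\langle1|$. The seminorm depends only on the entry $u=z_{21}$:
\[
\nu_A^2=4\max\{(\re u)^2,(\im u)^2\}=2|u|^2+2|\re(u^2)|.
\]
Thus $\Gamma\le4$. For $0<\tau<1$ take $u(\zeta)=\tau\zeta(1+\tau^4\zeta^4)^{-1/2}$, which is a uniform limit of scalar discs on the closed unit disc. With $\omega=\tau^2\zeta^2$,
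\[
u^2=\frac1{4i}\Bigl(\frac{1+i\omega}{1-i\omega}-\frac{1-i\omega}{1+i\omega}\Bigr).
\]
Both fractions have positive real part with average one, so $\av{|\im(u^2)|}\le\frac12$. It follows that $\av{\nu_A^2}\ge4\av{|u|^2}-1$. As $\tau\to1$ we have $\av{|u|^2}\to\infty$ by Fatou's lemma, and therefore $\Gamma=4$.

Now let $\mathcal Q$ be the square $\{|\re u|\le1,\ |\im u|\le1\}$. At $u=1+iy$ we have $|u|^2+\frac16\re(u^4)=\frac76+\frac16y^4$. By symmetry, $-\frac16\re(u^4)\le|u|^2-\frac76$ on all of $\partial\mathcal Q$. Define
\[
\psi(u)=\max\bigl\{-\tfrac16\re(u^4),\ |u|^2-\tfrac76\bigr\}\ \text{ in }\mathcal Q,\qquad
\psi(u)=|u|^2-\tfrac76\ \text{ outside }\mathcal Q .
\]
By the gluing lemma $\psi$ is subharmonic. Moreover $\psi(0)=0$, and $\psi\le|u|^2$ in $\mathcal Q$. The submean inequality gives $\frac76\av{\ind\{u\notin\mathcal Q\}}\le\av{|u|^2}$ for every scalar disc $u$. Taking $u=2f_{21}$ gives $\Lambda\le24/7$. \qed

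\subsection{Proof of Theorem \ref{thm:fixed}}

By informational completeness the vectors $w_x$ span $\mathbf R^k$, so $F_s[v]\ge c|v|^2$ for some $c>0$. The function $F_s[v]$ is jointly lower semicontinuous. Taking the supremum over the compact unit sphere shows that $\Gamma_\Pi$ is upper semicontinuous. For fixed $v$, the map $s\mapsto F_s[v]\in[0,\infty]$ is continuous, so $\Gamma_\Pi$ is also lower semicontinuous.

Let $K$ denote the Kullback--Leibler divergence. There are at most $(N+1)^{|\Omega|}$ empirical distributions $\omega$, and each has probability at most $e^{-NK(\omega\|p_s)}$ \cite{DZ}. It therefore suffices to show the following for small $\epsilon$ and $s\in\cK$: if
\begin{equation}\label{eq:type}
K(\omega\|p_s)\le\frac{\epsilon^2}{\Gamma_\Pi(s)+\eta},
\end{equation}
then every maximum likelihood estimate $s'$ for $\omega$ has $\Delta(s',s)\le\epsilon^2$.

Suppose that this fails along a sequence with $\epsilon\to0$ and $s\to s_0\in\cK$. Write $p=p_s$ and $q=p_{s'}$. We have $K(\omega\|q)\le K(\omega\|p)=O(\epsilon^2)$, and $K$ dominates the squared Hellinger distance. Hence $\omega,q\to p_{s_0}$ and $|\sqrt q-\sqrt p|=O(\epsilon)$. By informational completeness, $(s'-s)/\epsilon$ converges to some $v$ along a subsequence. Eq.~\eqref{eq:regular} gives $\|Dg(s_0)v\|_{s_0}\ge1$. If $p_{s_0}(x)=0$, then
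\[
w_x\cdot v=\lim\epsilon^{-1}\bigl(\sqrt{q(x)}-\sqrt{p(x)}\bigr)\bigl(\sqrt{q(x)}+\sqrt{p(x)}\bigr)=0 .
\]

The following sums run over the support of $\omega$, where $p$ and $q$ are positive. Differentiating the log-likelihood at $s'$ in the direction of $s$ gives $\sum\omega\,(p/q-1)\le0$. Therefore
\[
K(\omega\|p)\ge\sum\omega\log\frac qp\ge\sum\omega\Bigl(\frac pq-1-\log\frac pq\Bigr)\ge\frac{\epsilon^2}2F_{s_0}[v]-o(\epsilon^2).
\]
In the last step we dropped the nonnegative terms with $p_{s_0}(x)=0$ and expanded the others. With Eq.~\eqref{eq:type} this yields $2\|Dg(s_0)v\|_{s_0}^2/F_{s_0}[v]\ge\Gamma_\Pi(s_0)+\eta$, a contradiction.

The converse is Bahadur's argument \cite{Bahadur,BGZ}. Let $s\in O\cap S^o$, let $\|Dg(s)v\|_s>1$, and put $s'=s+\epsilon v$ with $\epsilon$ small. By consistency and Eq.~\eqref{eq:regular}, the event $\Delta(\est,s)>\epsilon^2$ has probability tending to one under $s'$. Applying the monotonicity of $K$ to this event gives
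\[
\limsup_{N\to\infty}\frac{-1}{N}\log P_N(s,\epsilon)\le K(p_{s'}\|p_s)=\frac{\epsilon^2}2F_s[v]+o(\epsilon^2).
\]
Divide by $\epsilon^2$, let $\epsilon\to0$, and take the infimum over $v$. This proves the bound on $O\cap S^o$. For general $s\in O$, we have $R_*(s)\le\liminf R(s')$ as $s'\to s$ within $O\cap S^o$, and the continuity of $\Gamma_\Pi$ finishes the proof. \qed

\end{document}
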